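# Proper efficiency and the growth of trade-offs in stationary problems with infinitely many criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study translation-invariant multiobjective problems with $n$ criteria and $m$ variables at each site of $\mathbb Z^d$. The criteria have finite range, are smooth and convex, and have a strongly convex sum at each site. At an interior stationary Kuhn–Tucker point with positive multipliers, and under an explicit nondegeneracy condition on the gradients, we obtain a complete classification. The point is properly efficient if and only if $m<n$. It is efficient if and only if $m<n$, or $d\le2$, or $d=3$ and $m=n$. As $\epsilon\to0$, the least trade-off bound in the definition of $\epsilon$-proper efficiency either stays bounded or has one of five exact orders:
$$\epsilon^{-1/2},\qquad \epsilon^{-3/4},\qquad \frac1{\epsilon\log^2(1/\epsilon)},\qquad \frac1{\epsilon\log(1/\epsilon)},\qquad \frac1\epsilon .$$
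Nondegeneracy is generic when all adjacent sites may interact. For proper efficiency in every dimension, and for efficiency in dimensions up to three, we also give necessary and sufficient conditions that require only a rank assumption in place of nondegeneracy.

**Keywords:** Multiobjective optimization, Approximate proper efficiency, Infinitely many criteria, Trade-off bound, Critical dimension.

**Mathematics Subject Classification:** Primary 90C29; Secondary 90C46, 42B37.

## 1 Introduction

An optimization problem has infinitely many criteria whenever each period, location or agent of an unbounded system has objectives of its own. The basic models of this kind are stationary: the same finitely many criteria are repeated along a time axis or over a lattice. Such a model is specified by finitely many functions, so it is reasonable to ask for a finite test that decides whether a given solution is efficient and how large its trade-offs are.

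Proper efficiency goes back to Kuhn and Tucker [12] and Geoffrion [9]. It requires a bound on the gain in one criterion per unit of loss in another. Winkler [17] and Engau [7] studied it for infinitely many criteria, and Engau allowed the bound to depend on the criterion. Li and Wang [14] introduced $\epsilon$-proper efficiency. Shukla et al. [16] showed that such approximate solutions can converge to solutions with unbounded trade-offs.

Hoseinpoor and Ghaznavi [11] combined these two lines of work. They defined $\epsilon$-proper efficiency for countably many criteria and proved that approximate minimizers of a weighted sum with positive summable weights have this property. Their theorem does not tell how to find the weights, or how the best bounds depend on $\epsilon$. For stationary problems this is the main difficulty, because the natural multipliers are the same at every site and are not summable.

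Related questions are familiar in other subjects. Cass [5] and Balasko and Shell [1] characterized efficiency with nonsummable prices in growth and exchange models; see [6] for recent work. In statistics, Brown [3] explained why the usual estimator of a normal mean is admissible only in dimensions one and two. These results rely on the special structure of their models and concern efficiency rather than Geoffrion's bound.

We answer both questions for interior stationary Kuhn–Tucker points of nondegenerate stationary problems, under the regularity assumptions (H1)–(H3) of Section 2. No sign conditions are imposed on the interactions. The main result, Theorem 4.7, has three parts.

- With fewer variables than criteria per site, the point is properly efficient in every dimension.
- With more variables than criteria, it is never properly efficient, and it is efficient exactly for $d\le2$.
- With equally many, it is never properly efficient, and it is efficient exactly for $d\le3$.

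In every improper case we find the order of the least trade-off bound, including logarithmic factors. In dimension three this order distinguishes between the signatures of a quadratic form. We know of no earlier determination of these rates.

Several ideas are borrowed. Approximating nonsummable weights by summable ones is Blyth's method [2], and it corresponds to the test function method for differential inequalities [15]. Controlling a quadratic fixed point problem by a convolution inequality in frequency space follows Le Jan and Sznitman [13]. In a scalar parabolic example, our threshold $d\le3$ is a discrete form of the theorems of Fujita [8] and Hayakawa [10]. The general case involves systems and indefinite forms, for which no maximum principle is available.

Section 2 contains the definitions and tools. Section 3 bounds trade-offs from above by weighted sums. Section 4 constructs competing decisions by Fourier analysis and proves the classification. Examples are given in Section 5 and conclusions in Section 6.

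## 2 Basic definitions and technical tools

Let $S\subset\mathbb Z^d$ be finite with $0\in S$, let $B\subset\mathbb R^m$ be compact, and let $\Phi=(\Phi_1,\dots,\Phi_n):B^S\to\mathbb R^n$. With $I=\mathbb Z^d\times\{1,\dots,n\}$ and $X=B^{\mathbb Z^d}$, we consider
$$\min_{x\in X}\ (f_{k,i}(x))_{(k,i)\in I},\qquad f_{k,i}(x)=\Phi_i\big((x_{k+l})_{l\in S}\big).\tag{2.1}$$
Let $x^*$ be a constant decision with value in the interior of $B$. After translations we may assume $x^*=0$ and $\Phi(0)=0$.

**Definition 2.1.** For $\epsilon\ge0$ and $o\in I$, let $M_o(\epsilon)\in[0,\infty]$ be the infimum of the numbers $M>0$ with the following property. Whenever $x\in X$ and $f_o(x)<-\epsilon$, some $j\in I$ satisfies
$$f_j(x)>-\epsilon\quad\text{and}\quad\frac{-f_o(x)-\epsilon}{f_j(x)+\epsilon}\le M.$$
The point $x^*$ is *$\epsilon$-properly efficient* if $M_o(\epsilon)<\infty$ for all $o$, and *properly efficient* if this holds for $\epsilon=0$. It is *efficient* if no $x\in X$ has $f_j(x)\le0$ for all $j$ with at least one strict inequality.

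This is Definition 2.5 of [11] with a constant tolerance. The $\epsilon$-efficiency required there follows from the finiteness of the bounds. By translation invariance, $M_{(k,i)}$ does not depend on $k$. Hence the definition also agrees here with those of Geoffrion and of Li and Wang, which use a single bound.

Clearly $M_o(\epsilon)\le M_o(0)$. If $x$ dominates $x^*$ and $f_o(x)=-\alpha<0$, then
$$M_o(\epsilon)\ge\alpha/\epsilon-1.\tag{2.2}$$
Thus $x^*$ is efficient if $\epsilon M_o(\epsilon)\to0$ for every $o$.

Write
$$\Phi(v)=\sum_{l\in S}A_lv_l+R(v),\qquad A(\xi)=\sum_{l\in S}A_le^{\mathrm i\,l\cdot\xi}\quad(\xi\in\mathbb R^d),$$
with real $n\times m$ matrices $A_l$. The letters $c,C$ denote positive constants that may depend on the problem but not on $\epsilon$. The sign $\asymp$ means equality up to such constants for small $\epsilon>0$. **The following assumptions apply throughout.**

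- **(H1)** For $v\in B^S$, we have $0\le R_i(v)\le C_1|v|^2$ for each $i$, and $\sum_iR_i(v)\ge c|v_0|^2$.
- **(H2)** There is a row vector $p$ with positive entries such that $pA(0)=0$.
- **(H3)** $\operatorname{rank}A(0)=\min\{m,n-1\}$.

Assumption (H1) holds if $B$ is convex, the $\Phi_i$ are convex and $C^2$, and their sum is strongly convex. Assumption (H2) is the Kuhn–Tucker condition for the $n$-criteria problem obtained by allowing only constant decisions. Assumption (H3) says that $A(0)$ has the largest rank compatible with (H2).

We now define the invariants used in the classification. If $m\ge n$, number the variables so that the first $n-1$ columns $a_1(\xi),\dots,a_{n-1}(\xi)$ of $A(\xi)$ are independent at $\xi=0$. If $m<n$, append constant real columns to $A(\xi)$ so that $a_1(0),\dots,a_{n-1}(0)$ form a basis of $\ker p$. Define a row vector $w(\xi)$ by
$$w(\xi)z=\det(a_1(\xi),\dots,a_{n-1}(\xi),z).$$
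Then $w(0)=\kappa p$ with $\kappa\ne0$. If $m<n$, then $wA\equiv0$, and we put $b=0$. If $m\ge n$, then
$$w(\xi)A(\xi)=(0,b(\xi)),\qquad b(\xi)\in\mathbb C^s,\quad s=m-n+1.\tag{2.3}$$
The entries of $b$ are $n\times n$ minors of $A$. In particular, $b=\det A$ when $m=n$.

Both $w=\sum_l w_le^{\mathrm i\,l\cdot\xi}$ and $b=\sum_l b_le^{\mathrm i\,l\cdot\xi}$ are finite sums with real coefficients, and $b(0)=0$. Therefore
$$b(\xi)=\mathrm iL\xi+Q(\xi)+O(|\xi|^3),$$
where $L$ is real linear and $Q$ is real quadratic. Put
$$r=\operatorname{rank}L,\qquad Q_0=Q|_{\ker L}.$$
A basis $e_1,\dots,e_d$ of $\mathbb R^d$ is *adapted* if $e_{r+1},\dots,e_d$ span $\ker L$.

**Definition 2.2.** The problem is *nondegenerate* at $x^*$ if $m<n$, or if $m\ge n$ and the following hold:

(i) $r=\min\{s,d\}$;

(ii) if $s=1<d$, then $Q_0$ is a nondegenerate quadratic form;

(iii) if $s=2<d$, then $Q_0\ne0$.

**Lemma 2.3.** *Fix $p>0$ and $S\supseteq\{-1,0,1\}^d$. In the vector space of coefficients $(A_l)$ with $pA(0)=0$, assumption (H3) and nondegeneracy hold outside a proper algebraic subset.*

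*Proof.* This is clear for $m<n$. For $m\ge n$, take a constant basis $a_1,\dots,a_{n-1}$ of $\ker p$ and a vector $a$ with $\det(a_1,\dots,a_{n-1},a)=1$. The matrix $(a_1,\dots,a_{n-1},a\,b(\xi))$ realizes any $b$ with real coefficients, frequencies in $S$ and $b(0)=0$. Using the functions $\mathrm i\sin\xi_j$, $1-\cos\xi_j$ and $\sin\xi_j\sin\xi_{j'}$ ($j\ne j'$), we can prescribe $L$ and $Q$ freely. So a nondegenerate example exists.

At this example, choose a nonzero maximal minor of $(a_1(0),\dots,a_{n-1}(0))$ and a nonzero maximal minor of $L$. Wherever the latter is nonzero, Cramer's rule gives a basis of $\ker L$ that is polynomial in the coefficients. If (ii) or (iii) applies, also choose the determinant or a nonzero coefficient of $Q_0$ in this basis, respectively. The product of the chosen polynomials is not identically zero, and all conditions hold wherever it is nonzero. □

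We shall use the one-dimensional van der Corput sublevel estimate; see [4].

**Lemma 2.4.** *Let $v$ be a real $C^N$ function on an interval of length at most $\rho$, with $|v^{(N)}|\ge a>0$. Then $\{|v|\le t\}$ has measure at most $C_N(t/a)^{1/N}$. Consequently,*
$$\int|v|^{-\beta}\le C_{N,\beta}\,a^{-\beta}\rho^{1-N\beta}\qquad(0<\beta<1/N).$$

## 3 The weighted sum approach for problem (2.1)

In this section we construct summable weights for which $x^*$ is nearly optimal. Given $\phi:\mathbb Z^d\to(0,\infty)$, put
$$(\gamma_{k,1},\dots,\gamma_{k,n})=\kappa^{-1}\sum_l\phi(k-l)w_l.$$
Call $\phi$ *admissible* if it is summable and $\phi(k)\le e^{\theta|k-l|}\phi(l)$ for all $k,l$. Since $\sum_l w_l=\kappa p$, we can fix $\theta>0$ so small that every admissible $\phi$ satisfies
$$\tfrac12p_i\phi(k)\le\gamma_{k,i}\le2p_i\phi(k).\tag{3.1}$$
Positive linear combinations of admissible functions are admissible. Define
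$$(b*\phi)(k)=\sum_lb_l\phi(k-l),\qquad \mathcal I(\phi)=\sum_k\frac{|(b*\phi)(k)|^2}{\phi(k)}.$$

**Lemma 3.1.** *If $\phi$ is admissible, then $\sum_{j\in I}\gamma_jf_j(x)\ge-C\mathcal I(\phi)$ for all $x\in X$, with $C$ independent of $\phi$.*

*Proof.* All sums converge absolutely. By (2.3), the linear part of the weighted sum is $\kappa^{-1}\sum_k(0,(b*\phi)(k))\,x_k$; it vanishes if $m<n$. By (H1) and (3.1), the remainder is at least $c\sum_k\phi(k)|x_k|^2$. Completing the square at each site gives the claim. □

**Theorem 3.2.** *For every admissible $\phi$, every $o\in I$ and every $\epsilon>0$,*
$$M_o(\epsilon)\le\frac C{\phi(0)}\Big(\frac{\mathcal I(\phi)}\epsilon+\|\phi\|_1\Big).\tag{3.2}$$
*In particular, $x^*$ is $\epsilon$-properly efficient, and $M_o(\epsilon)\le C/\epsilon$ for $\epsilon\le1$.*

*Proof.* Let $x\in X$ and $t=\sup_jf_j(x)$. The function $\psi(k)=e^{-\vartheta|k|}$, with $0<\vartheta\le\theta$, is admissible. It satisfies $|b*\psi|\le C\vartheta\psi$ because $b(0)=0$. Lemma 3.1 gives $t\ge-C\vartheta^2$, so $t\ge0$.

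We may assume $o=(0,i)$. Applying Lemma 3.1 to $\phi$, we obtain
$$-\gamma_of_o(x)\le C\mathcal I(\phi)+t\sum_j\gamma_j\le C\big(\mathcal I(\phi)/\epsilon+\|\phi\|_1\big)(t+\epsilon).$$
Some $j$ has $f_j(x)+\epsilon\ge(t+\epsilon)/2>0$. Together with (3.1), this proves (3.2). For the last assertion, take $\phi(k)=e^{-\theta|k|}$. □

To choose $\phi$ well, fix an adapted basis. Write $\xi=\sum_j\xi_je_j$ and $u_j(k)=k\cdot e_j$. For $\lambda\in(0,\lambda_0]^d$, put
$$\phi_\lambda(k)=\prod_{j=1}^d\operatorname{sech}(\lambda_ju_j(k)),\qquad[\lambda]=\lambda_1\cdots\lambda_d.$$
Here $\lambda_0\le1$ is a power of $2$, small enough that every $\phi_\lambda$ is admissible. Comparison of sums with integrals gives
$$\|\phi_\lambda\|_1\le\|\phi_\lambda^{1/2}\|_1\le C/[\lambda].\tag{3.3}$$

**Lemma 3.3.** *Suppose that $\max_j\lambda_j^N\le\eta$, and that $\lambda^\alpha\le\eta$ for every monomial $\xi^\alpha$ of degree less than $N$ occurring in the Taylor series of $b$. Then $|b*\phi_\lambda|\le C_N\eta\,\phi_\lambda$.*

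*Proof.* Regard $\phi_\lambda$ as a function of $u\in\mathbb R^d$. Then $|\partial^\alpha\phi_\lambda|\le C_\alpha\lambda^\alpha\phi_\lambda$, and Taylor's formula gives
$$b*\phi_\lambda=\sum_{|\alpha|<N}\frac{(-1)^{|\alpha|}}{\alpha!}\Big(\sum_lb_lu(l)^\alpha\Big)\partial^\alpha\phi_\lambda+O\big(\max_j\lambda_j^N\,\phi_\lambda\big).$$
The inner sum vanishes unless $\xi^\alpha$ occurs in $b$. □

A single function $\phi_\lambda$ does not suffice in the borderline cases. The next lemma allows us to superpose many of them, even when their shapes are not nested.

**Lemma 3.4.** *Let $\Lambda\subset(0,\lambda_0]^d$ be a finite set of vectors whose entries are powers of $2$. Suppose that*
$$|b*\phi_\lambda|\le C[\lambda]^{1/2}\phi_\lambda\qquad(\lambda\in\Lambda).\tag{3.4}$$
*For $t_\lambda>0$, put $\phi=\sum_\lambda t_\lambda\phi_\lambda$ and $T_\lambda=\sum_{\mu\le\lambda}t_\mu$, with the componentwise order on $\Lambda$. Then*
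$$\mathcal I(\phi)\le C'\sum_\lambda t_\lambda^2/T_\lambda,$$
*where $C'$ does not depend on $\Lambda$ or on the $t_\lambda$.*

*Proof.* If $\mu\le\lambda$, then $\phi_\mu\ge\phi_\lambda$. Hence $\phi\ge T_\lambda\phi_\lambda$ for every $\lambda$, and so $\phi\ge(T_\lambda T_\mu\phi_\lambda\phi_\mu)^{1/2}$ for all $\lambda,\mu$. Also $\phi_\lambda\phi_\mu\le\phi_{\lambda\vee\mu}$, where $\vee$ is the componentwise maximum. Expanding the square in $\mathcal I(\phi)$ and using (3.3) and (3.4), we get
$$\mathcal I(\phi)\le C\sum_{\lambda,\mu}\frac{t_\lambda}{\sqrt{T_\lambda}}\frac{t_\mu}{\sqrt{T_\mu}}\prod_{j=1}^d\Big(\frac{\min\{\lambda_j,\mu_j\}}{\max\{\lambda_j,\mu_j\}}\Big)^{1/2}.$$
The products form a symmetric nonnegative matrix with row sums at most $(\sum_{j\in\mathbb Z}2^{-|j|/2})^d$. Its operator norm is at most the same number. □

**Theorem 3.5.** *Let $m\ge n$. The following bounds hold for every $o$ and all small $\epsilon>0$.*

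*(i) $M_o(\epsilon)\le C\epsilon^{-(d+r)/4}$.*

*(ii) If $d+r=4$, or if $r=2$ and $b$ vanishes on $\ker L$, then $M_o(\epsilon)\le C/(\epsilon\log(1/\epsilon))$.*

*(iii) If $d=3$, $m=n$, $r=1$ and $Q_0$ is indefinite, then $M_o(\epsilon)\le C/(\epsilon\log^2(1/\epsilon))$.*

*Proof.* (i) Let $\lambda(\delta)$ have its first $r$ entries equal to $\delta^2$ and its other entries equal to $\delta$. Lemma 3.3 applies with $N=2$ and $\eta=\delta^2$, and $[\lambda(\delta)]=\delta^{d+r}$. Take $\delta=\epsilon^{1/4}$ and $\phi=\phi_{\lambda(\delta)}$ in (3.2).

(ii) Let $J$ be the largest even integer with $32^J\le1/\epsilon$, and let $j$ range over the integers in $(J/2,J]$. If $d+r=4$, the vectors $\lambda(2^{-j})$ satisfy (3.4) by the proof of (i).

In the other case, use $\lambda=(2^{-j},2^{-j},\lambda_0,\dots,\lambda_0)$. Since $b$ vanishes on $\ker L$, the $b_l$ sum to zero on each level set of $l\mapsto(u_3(l),\dots,u_d(l))$. Thus $b*\phi_\lambda$ would vanish if the shifts in $u_1$ and $u_2$ were omitted. These shifts change each term by $O(2^{-j}\phi_\lambda)$, so (3.4) holds again.

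In both cases, give the $j$th vector the coefficient $t_\lambda=J+1-j$. Then $T_\lambda\ge t_\lambda^2/2$ and $[\lambda]\ge c\,16^{-J}$. Therefore
$$\mathcal I(\phi)\le CJ,\qquad\phi(0)\ge J^2/8,\qquad\|\phi\|_1/\phi(0)\le C\,16^J\le C\epsilon^{-4/5}.$$
Now apply (3.2).

(iii) Choose $e_2,e_3$ with $Q_0(e_2)=Q_0(e_3)=0$. Every monomial of degree at most two in $b$ is then either $\xi_2\xi_3$ or a multiple of $\xi_1$. For integers $j,j'\in(J/2,J]$, take
$$\lambda=(2^{-j-j'},2^{-j},2^{-j'}),\qquad t_\lambda=(J+1-j)(J+1-j').$$
Since $3\min\{j,j'\}\ge j+j'$, Lemma 3.3 applies with $N=3$ and $\eta=2^{-j-j'}=[\lambda]^{1/2}$. Here $T_\lambda\ge t_\lambda^2/4$, so $\mathcal I(\phi)\le CJ^2$, whereas $\phi(0)\ge J^4/64$. Again $\|\phi\|_1/\phi(0)\le C\,16^J$, and (3.2) completes the proof. □

## 4 The Fourier approach for problem (2.1)

Lower bounds require decisions with a large gain and small losses. We obtain them by inverting $A(\xi)$ near $\xi=0$ and compensating the quadratic error through a fixed point argument.

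Let $W\ne\{0\}$ be a linear subspace of $\mathbb R^d$, and let $U$ be an open ball in $W$, centered at $0$, of radius less than $1$. In the next lemma, integrals and convolutions are taken over $W$.

**Lemma 4.1.** *Let $m\ge n$, $\epsilon\in[0,1]$ and $\Gamma\ge1$. Let $\omega\ge1$ be integrable on $2U$, and put $\Theta=1_U\,\omega\,(|b|^2+\epsilon)^{-1/2}$. Suppose that*
$$\Theta*\Theta\le\Gamma\omega\quad\text{almost everywhere on }2U.\tag{4.1}$$
*If $\epsilon>0$, suppose also that $\int_U\omega/(|b|^2+\epsilon)\le\Gamma$. Then some $x\in X$ satisfies*
$$f_{k,i}(x)\le\epsilon\ \text{ for all }(k,i),\qquad f_{0,i}(x)\le\epsilon-c/\Gamma\ \text{ for all }i,$$
*where $c>0$ is independent of $\epsilon$ and $\Gamma$.*

*Proof.* Integrating (4.1) gives $\|\Theta\|_1^2\le C\Gamma$. In particular, if $\epsilon=0$, then $b\ne0$ almost everywhere on $U$. By the Cauchy–Binet formula, $\det(AA^*)\ge|b|^2$. As $A$ is bounded, the least eigenvalue of $AA^*$ is at least $c|b|^2$.

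Choose a summable $g:\mathbb Z^d\to[0,\infty)$ with $g(0)=1$ such that $\hat g(\xi)=\sum_lg(l)e^{-\mathrm i\,l\cdot\xi}$ vanishes on $2U\setminus U$. The normalized squares of the Fourier coefficients of a narrow, smooth, even, nonnegative bump have these properties.

Let $\mathcal H$ be the real Banach space of measurable functions $H:2U\to\mathbb C$ with $H(-\xi)=\overline{H(\xi)}$ and $\|H\|=\|H/\omega\|_\infty<\infty$. Write $H^\vee(k)=\int e^{\mathrm i\,k\cdot\xi}H(\xi)\,d\xi$, which is real. With $\mathbf 1=(1,\dots,1)^T$, define
$$\mathcal TH=-\hat gH\,A^*(AA^*+\epsilon)^{-1}\mathbf 1,$$
$$\mathcal N(H,H')=C_1\Big(\sum_{l\in S}e^{\mathrm i\,l\cdot\xi}\Big)\sum_{j=1}^m(\mathcal TH)_j*(\mathcal TH')_j.$$
Both operations preserve the conjugate symmetry. We have $|\mathcal TH|\le C\|H\|\Theta$. By (4.1), $\mathcal N$ is a bilinear map into $\mathcal H$ of norm at most $C\Gamma$.

Put $H_0=|U|^{-2}\,1_U*1_U\in\mathcal H$. Then $H_0^\vee\ge0$ and $H_0^\vee(0)=1$. For $\alpha=c/\Gamma$ with $c$ small, the contraction principle gives a solution of
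$$H=\alpha H_0+\mathcal N(H,H),\qquad\|H\|\le2\alpha\|H_0\|.$$
Set $x=(\mathcal TH)^\vee$. Then $\|x\|_\infty\le C\alpha\sqrt\Gamma\le Cc$, so $x\in X$ for small $c$. The sequence $h=H^\vee$ satisfies
$$h(k)=\alpha H_0^\vee(k)+C_1\sum_{l\in S}|x_{k+l}|^2\ge0.\tag{4.2}$$
Furthermore,
$$A\,\mathcal TH=-\hat gH\mathbf 1+\epsilon\,\hat gH(AA^*+\epsilon)^{-1}\mathbf 1.$$
Hence every component of $\sum_lA_lx_{k+l}$ is at most
$$-\sum_lg(l)h(k-l)+C\alpha\epsilon\Gamma\le-h(k)+\epsilon,$$
again for small $c$. By (H1) and (4.2), $f_{k,i}(x)\le\epsilon-\alpha H_0^\vee(k)$. □

**Theorem 4.2.** *Let $m\ge n$, let $U$ be a small ball about $0$ in $\mathbb R^d$, and put*
$$G(\epsilon)=1+\int_U\frac{d\xi}{|b(\xi)|^2+\epsilon}.$$
*Then $1+M_o(\epsilon)\ge c/(\epsilon G(\epsilon))$ for every $o$ and $0<\epsilon\le1$.*

*Proof.* By the Cauchy–Schwarz inequality, Lemma 4.1 applies with $\omega=1$ and $\Gamma=G(\epsilon)$. For $o=(0,i)$, the resulting decision has $-f_o(x)-\epsilon\ge c/G(\epsilon)-2\epsilon$, and $f_j(x)+\epsilon\le2\epsilon$ for all $j$. Thus $M_o(\epsilon)\ge c/(2\epsilon G(\epsilon))-1$. □

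This already identifies proper efficiency, without nondegeneracy.

**Theorem 4.3.** *Under (H1)–(H3), the following statements are equivalent.*

*(i) $x^*$ is properly efficient.*

*(ii) $x^*$ minimizes a weighted sum with positive summable weights.*

*(iii) $\operatorname{rank}A(\xi)<n$ for every $\xi\in\mathbb R^d$.*

*Proof.* If (iii) holds, then $b\equiv0$, and Lemma 3.1 gives (ii). If (ii) holds and $f_o(x)<0$, then
$$0<-\gamma_of_o(x)\le\Big(\sum_{j\ne o}\gamma_j\Big)\sup_jf_j(x).$$
This gives (i), as in Theorem 3.2 of [11].

Suppose that (iii) fails. By analyticity, $A(\xi)$ has rank $n$ almost everywhere. Since $w\ne0$ near $0$, equation (2.3) shows that $b\ne0$ almost everywhere near $0$. Dominated convergence gives $\epsilon G(\epsilon)\to0$. By Theorem 4.2, $M_o(0)\ge M_o(\epsilon)\to\infty$, so (i) fails. □

**Remark 4.4.** The implication from (i) to (ii) does not follow from convexity alone. On $[0,1]$, take $f_0(x)=-x$ and $f_j(x)=\max\{x-1/j,0\}$ for $j\ge1$. The point $0$ is properly efficient with bound $2$. Yet every weighted sum with positive summable weights has right derivative $-\gamma_0<0$ there. Thus Theorem 3.5 and Corollary 3.6 of [11] need an additional hypothesis, and we have not used them.

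To identify efficiency we need a normal form for $b$. Suppose that $r\ge1$. Let $W=\operatorname{span}\{e_1,\dots,e_r\}\oplus W_0$ with $W_0\subseteq\ker L$, and use corresponding linear coordinates $(\tau,y)$. There is a real linear map $P$ with $P\operatorname{Im}b=\tau+O(|\xi|^3)$. By the implicit function theorem, the zeros of this odd function near $0$ form an analytic graph $\tau=\chi(y)$, where $\chi$ is odd and $\chi(y)=O(|y|^3)$. Put
$$q(y)=b(\chi(y),y)=Q_0(y)+O(|y|^3).$$
Near $0$ we have $|\tau-\chi(y)|\le C|b|$ and $|q(y)|\le|b|+C|\tau-\chi(y)|$. Therefore
$$|b(\tau,y)|\ge c\big(|\tau-\chi(y)|+|q(y)|\big).\tag{4.3}$$
If $m=n$, then $q$ is real and even.

The hardest case is that of an indefinite $Q_0$. Then $|b|^{-2}$ is not integrable, however large $d$ is, and Theorem 4.2 cannot prove that $x^*$ is dominated. A singular weight $\omega$ overcomes this.

**Lemma 4.5.** *Let $m=n$ and $r=1$. Suppose that $\dim W_0=3$ and that $Q_0$ is nondegenerate on $W_0$. If $U$ is small, then (4.1) holds with $\epsilon=0$, $\omega(\tau,y)=|y|^{-2/3}$ and some $\Gamma<\infty$.*

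*Proof.* Let $|y|\le\rho_0$ on $U$, with $\rho_0$ small. Fix $(\tau_0,z)\in2U$ with $z\ne0$, and put $\Delta(y)=q(y)-q(y-z)$. Hölder's inequality with exponents $3/2$ and $3$ gives
$$\int_{\mathbb R}\frac{d\tau}{(|\tau-t|+a)(|\tau-t'|+a')}\le Ca^{-1/3}(a')^{-2/3}.$$
Apply this to (4.3), with $a$ the smaller and $a'$ the larger of $|q(y)|$ and $|q(y-z)|$. Then $a'\ge|\Delta(y)|/2$. Using the symmetry $y\mapsto z-y$, we obtain
$$(\Theta*\Theta)(\tau_0,z)\le C\int_{|y|,|y-z|\le\rho_0}\frac{|y|^{-4/3}+|y-z|^{-4/3}}{|q(y)|^{1/3}|\Delta(y)|^{2/3}}\,dy.\tag{4.4}$$

We claim that every ball $V$ of radius $\rho\le\rho_0$, centered at $0$ or $z$, satisfies
$$\int_V|q|^{-1/3}|\Delta|^{-2/3}\,dy\le C\rho^{5/3}|z|^{-2/3}.\tag{4.5}$$
Let $K=\nabla^2q(0)$, which is invertible, and put $\nu=Kz/|Kz|$ and $t(y)=\Delta(y)/|Kz|$. For $|y|\le20\rho_0$, uniformly in $z$, we have
$$\nabla t=\nu+O(\rho_0),\qquad\nabla^2t=O(1).$$
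A nondegenerate quadratic form on $\mathbb R^3$ cannot vanish on a plane. By compactness, there is a unit vector $e\perp\nu$ with $|e^TKe|\ge c_0$, where $c_0>0$ is independent of $\nu$.

Take orthonormal coordinates $y_1,y_2,y_3$ whose first two axes are $\nu$ and $e$. For small $\rho_0$, the functions $(t,y_2,y_3)$ are coordinates with Jacobian between $1/2$ and $2$. On $V$, each of them ranges over an interval of length $O(\rho)$. Consider a curve with $t$ and $y_3$ fixed that meets $V$. It is a graph $Y(y_2)$ over the whole $y_2$-range of $V$, with $Y'=e+O(\rho_0)$ and $Y''=O(1)$. Since $\nabla q=O(\rho_0)$,
$$|(q\circ Y)''|=|e^TKe+O(\rho_0)|\ge c_0/2.$$
By Lemma 2.4, integrating $|q|^{-1/3}$ in $y_2$ contributes at most $C\rho^{1/3}$. Integrating $|\Delta|^{-2/3}=|Kz|^{-2/3}|t|^{-2/3}$ in $t$ contributes at most $C\rho^{1/3}|z|^{-2/3}$. The variable $y_3$ contributes at most $2\rho$. This proves (4.5).

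Finally, split the two terms of (4.4) into dyadic shells about $0$ and $z$, respectively. A shell of radius $\rho$ contributes at most $C\rho^{1/3}|z|^{-2/3}$. These bounds sum to $C|z|^{-2/3}$. □

**Theorem 4.6.** *Assume (H1)–(H3) and $m\ge n$.*

*(i) If $d+r\le4$, then $x^*$ is efficient.*

*(ii) If $r=2$, then $x^*$ is efficient if and only if $b$ vanishes on $\ker L$.*

*(iii) If $r\ge3$, or if $m=n$, $r=1$ and $\operatorname{rank}Q_0\ge3$, then $x^*$ is not efficient.*

*These statements decide efficiency whenever $d\le3$ or $r\ge2$. In each of the inefficient cases, $M_o(\epsilon)\asymp1/\epsilon$ for every $o$.*

*Proof.* Statement (i) and the sufficiency in (ii) follow from Theorem 3.5 and (2.2). In the remaining cases we verify (4.1) with $\epsilon=0$. Lemma 4.1 then gives a dominating decision that improves all criteria at the origin. The order $1/\epsilon$ follows from (2.2) and Theorem 3.2.

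If $r\ge3$, take $W=\operatorname{span}\{e_1,e_2,e_3\}$. There $|b|\ge c|\xi|$ near $0$, so $|b|^{-2}$ is integrable and $\omega=1$ works. The second case of (iii) follows from Lemma 4.5.

Suppose now that $r=2$ and that $b$ does not vanish identically on $\ker L$. Choose a line $W_0\subseteq\ker L$ on which $b\not\equiv0$. If $q\not\equiv0$, then (4.3) and the analyticity of $q$ give
$$\int_U|b|^{-2}\le C\int_{|y|\le\rho_0}\log(2+1/|q(y)|)\,dy<\infty,$$
and $\omega=1$ works again.

If $q\equiv0$, then $\chi\not\equiv0$. Some component of $\chi$, say $\chi_1$, vanishes at $0$ to a finite order $N\ge3$. Take $\beta=1/(4N)$ and $\omega=|y|^{-\beta}$. For $(\tau_0,z)\in2U$, let $v(y)$ be the first component of $\tau_0-\chi(y)+\chi(y-z)$. On a bounded subset of $\mathbb R^2$,
$$\int\frac{d\tau}{|\tau-a|\,|\tau-a'|}\le C\log(2+1/|a-a'|).$$
Hence (4.3) gives
$$(\Theta*\Theta)(\tau_0,z)\le C\int_{|y|\le\rho_0}|y|^{-\beta}|y-z|^{-\beta}|v(y)|^{-\beta}\,dy.$$
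For small $U$, the mean value theorem gives $|v^{(N-1)}|\ge c|z|$. By Hölder's inequality with three equal exponents and Lemma 2.4, the last integral is at most $C|z|^{-\beta}$. This is (4.1). □

We can now prove the main result.

**Theorem 4.7.** *Assume (H1)–(H3), and let the problem be nondegenerate at $x^*$. Then $x^*$ is properly efficient if and only if $m<n$. It is efficient if and only if $m<n$, or $d\le2$, or $d=3$ and $m=n$. If $m<n$, then $M_o(\epsilon)$ is bounded. If $m\ge n$, then for every $o\in I$,*
$$M_o(\epsilon)\asymp\begin{cases}\epsilon^{-1/2},&d=1,\\ \epsilon^{-3/4},&d=2,\ m=n,\\ \epsilon^{-1}/\log(1/\epsilon),&d=2,\ m>n,\\ \epsilon^{-1}/\log(1/\epsilon),&d=3,\ m=n,\ Q_0\text{ definite},\\ \epsilon^{-1}/\log^2(1/\epsilon),&d=3,\ m=n,\ Q_0\text{ indefinite},\\ \epsilon^{-1},&\text{otherwise.}\end{cases}$$

*Proof.* The case $m<n$ follows from Theorem 4.3. Let $m\ge n$.

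The last line of the display comprises the cases $d\ge3$, $s\ge2$ and $d\ge4$, $s=1$. By nondegeneracy, either $r\ge3$, or $r=2$ and $Q_0\ne0$, or $r=s=1$ and $\operatorname{rank}Q_0\ge3$. Theorem 4.6 shows that $x^*$ is not efficient and gives the stated order.

In the first five lines, $d+r$ equals $2,3,4,4,4$, respectively. Efficiency follows from Theorem 4.6(i), and the upper bounds follow from Theorem 3.5. For the lower bounds we estimate $G$ in Theorem 4.2.

In the first and third lines, $r=d$ and $|b|\ge c|\xi|$ near $0$. Thus $G(\epsilon)\le C\epsilon^{-1/2}$ for $d=1$, and $G(\epsilon)\le C\log(1/\epsilon)$ for $d=2$.

In the other three lines, $r=s=1$. Use (4.3) with $W=\mathbb R^d$ and integrate in $\tau$ to get
$$G(\epsilon)\le C\int_{|y|\le\rho_0}\frac{dy}{|q(y)|+\sqrt\epsilon}.$$
By the Morse lemma, a smooth change of variables turns $q$ into $\pm y_1^2$, $\pm(y_1^2+y_2^2)$ or $y_1y_2$, respectively. The integral is accordingly $O(\epsilon^{-1/4})$, $O(\log(1/\epsilon))$ or $O(\log^2(1/\epsilon))$.

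In all five lines, the resulting lower bound matches the upper bound. Since every order in the display is unbounded, $x^*$ is not properly efficient when $m\ge n$. □

For a single time axis, all degenerate cases can be included as well.

**Corollary 4.8.** *Assume (H1)–(H3) and $d=1$. If $b\equiv0$, then $x^*$ is properly efficient. Otherwise $x^*$ is efficient and $M_o(\epsilon)\asymp\epsilon^{-1/(2N)}$, where $N$ is the order of the zero of $b$ at $0$.*

*Proof.* The first assertion follows from Lemma 3.1 and Theorem 4.3. For the second, Lemma 3.3 with $\lambda=\epsilon^{1/(2N)}$ and (3.2) give the upper bound, and hence efficiency. Since $|b|\ge c|\xi|^N$ near $0$, we have $G(\epsilon)\le C\epsilon^{1/(2N)-1}$. Theorem 4.2 gives the lower bound. □

## 5 Examples

All five unbounded orders occur in one family of quadratic problems. Let $m=n=1$ and $B=[-1,1]$, and let $e_1,\dots,e_d$ be the standard basis. For nonzero real numbers $\sigma_2,\dots,\sigma_d$, put
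$$f_k(x)=x_{k+e_1}-x_k+\sum_{j=2}^d\sigma_j(x_{k+e_j}-2x_k+x_{k-e_j})+x_k^2.\tag{5.1}$$
Assumptions (H1)–(H3) hold at $x^*=0$, with $L\xi=\xi_1$ and $Q_0=-\sum_{j\ge2}\sigma_j\xi_j^2$. By Theorem 4.7, the order of $M_o(\epsilon)$ is

- $\epsilon^{-1/2}$ for $d=1$, and $\epsilon^{-3/4}$ for $d=2$;
- $\epsilon^{-1}/\log(1/\epsilon)$ for $d=3$ and $\sigma_2\sigma_3>0$;
- $\epsilon^{-1}/\log^2(1/\epsilon)$ for $d=3$ and $\sigma_2\sigma_3<0$;
- $\epsilon^{-1}$ for $d\ge4$, where $x^*$ is dominated.

If every $\sigma_j$ equals $-1/(2d)$ and $u=-x$, the inequalities $f_k(x)\le0$ are a discrete form of $u_t\ge\frac1{2d}\Delta u+u^2$ in $d-1$ space variables. This is the connection with [8, 10] mentioned in the introduction.

For an example with bounded trade-offs, let $d=m=1$, $n=2$ and
$$f_{k,1}(x)=x_k+x_k^2,\qquad f_{k,2}(x)=x_{k+1}-2x_k.$$
Take $\gamma_{k,2}=(2/3)^{|k|}$ and $\gamma_{k,1}=2\gamma_{k,2}-\gamma_{k-1,2}>0$. The weighted sum equals $\sum_k\gamma_{k,1}x_k^2$, so $0$ is properly efficient.

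Periodic truncation does not reveal which case occurs. If $\mathbb Z^d$ is replaced by a finite periodic grid, then under (H1) and (H2) the point $x^*$ minimizes the weighted sum with weights $p_i$. It is therefore properly efficient in every such truncation, even when it is dominated in the infinite problem.

## 6 Conclusions

For stationary problems satisfying (H1)–(H3), the point $x^*$ is $\epsilon$-properly efficient for every $\epsilon>0$, including the cases in which it is dominated. The useful information therefore lies in the size of the trade-off bound. For nondegenerate problems, its order is determined by $d$, the sign of $m-n$ and, in one case, the signature of $Q_0$. Table 1 summarizes the result.

**Table 1.** Classification of nondegenerate problems under (H1)–(H3)

| Variables and criteria | Dimension | Status of $x^*$ | Order of $M_o(\epsilon)$ |
|---|---|---|---|
| $m<n$ | any | properly efficient | bounded |
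| $m\ge n$ | $d=1$ | efficient, not proper | $\epsilon^{-1/2}$ |
| $m=n$ | $d=2$ | efficient, not proper | $\epsilon^{-3/4}$ |
| $m>n$ | $d=2$ | efficient, not proper | $\epsilon^{-1}/\log(1/\epsilon)$ |
| $m=n$ | $d=3$, $Q_0$ definite | efficient, not proper | $\epsilon^{-1}/\log(1/\epsilon)$ |
| $m=n$ | $d=3$, $Q_0$ indefinite | efficient, not proper | $\epsilon^{-1}/\log^2(1/\epsilon)$ |
| $m>n$ | $d\ge3$ | dominated | $\epsilon^{-1}$ |
| $m=n$ | $d\ge4$ | dominated | $\epsilon^{-1}$ |

Without nondegeneracy, Theorem 4.3 still decides proper efficiency, Theorem 4.6 decides efficiency for $d\le3$ or $r\ge2$, and Corollary 4.8 gives all rates for $d=1$. We have not classified the remaining degenerate cases, nor problems with active constraints.

## References

[1] Balasko, Y., Shell, K.: The overlapping generations model, I: the case of pure exchange without money. J. Econom. Theory, 23(3), 281-306 (1980)

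[2] Blyth, C.R.: On minimax statistical decision procedures and their admissibility. Ann. Math. Statist., 22, 22-42 (1951)

[3] Brown, L.D.: Admissible estimators, recurrent diffusions, and insoluble boundary value problems. Ann. Math. Statist., 42, 855-903 (1971)

[4] Carbery, A., Christ, M., Wright, J.: Multidimensional van der Corput and sublevel set estimates. J. Amer. Math. Soc., 12, 981-1015 (1999)

[5] Cass, D.: On capital overaccumulation in the aggregative neoclassical model of economic growth: a complete characterization. J. Econom. Theory, 4(2), 200-223 (1972)

[6] Dognini, L.L.B.: Depth projections and the local nature of the Cass criterion. arXiv:2606.16758 (2026)

[7] Engau, A.: Definition and characterization of Geoffrion proper efficiency for real vector optimization with infinitely many criteria. J. Optim. Theory Appl., 165, 439-457 (2015)

[8] Fujita, H.: On the blowing up of solutions of the Cauchy problem for $u_t=\Delta u+u^{1+\alpha}$. J. Fac. Sci. Univ. Tokyo Sect. I, 13, 109-124 (1966)

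[9] Geoffrion, A.M.: Proper efficiency and the theory of vector maximization. J. Math. Anal. Appl., 22, 618-630 (1968)

[10] Hayakawa, K.: On nonexistence of global solutions of some semilinear parabolic differential equations. Proc. Japan Acad., 49, 503-505 (1973)

[11] Hoseinpoor, N., Ghaznavi, M.: Identifying approximate proper efficiency in an infinite dimensional space. RAIRO Oper. Res., doi:10.1051/ro/2023019 (2023)

[12] Kuhn, H.W., Tucker, A.W.: Nonlinear programming. In: Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability, pp. 481-492. University of California Press, Berkeley (1951)

[13] Le Jan, Y., Sznitman, A.-S.: Stochastic cascades and 3-dimensional Navier–Stokes equations. Probab. Theory Related Fields, 109, 343-366 (1997)

[14] Li, Z., Wang, S.: $\epsilon$-Approximate solutions in multiobjective optimization. Optimization, 44, 161-174 (1998)

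[15] Mitidieri, E., Pokhozhaev, S.I.: A priori estimates and blow-up of solutions to nonlinear partial differential equations and inequalities. Proc. Steklov Inst. Math., 234 (2001)

[16] Shukla, P.K., Dutta, J., Deb, K., Kesarwani, P.: On a practical notion of Geoffrion proper optimality in multicriteria optimization. Optimization, published online (2019)

[17] Winkler, K.: Geoffrion proper efficiency in an infinite dimensional space. Optimization, 53(4), 355-368 (2004)
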